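\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\defeq}{\coloneqq}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Hierarchical Gradient Coding with Identical Clusters: Exact Worst-Case Loads for Flat Replication Profiles and the Price of Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical gradient coding, clusters of workers reach a server through relays, and nodes on both levels may straggle or send wrong messages. The known communication loads depend only on the minimum replication of the datasets across and inside the clusters. We consider instead the replication profile of each dataset, which counts its spare copies in every cluster. For identical clusters and any permutation-invariant family of flat profiles, we determine exactly the smallest loads that can be guaranteed for all assignments with these profiles. A profile is flat, for example, if the dataset has equally many copies in all clusters that store it. The optimal worker-to-relay load is the value of an explicit linear program. It is achieved by a tensor-product polynomial code, and the converse holds for nonlinear encoders. With at most one straggling relay and no adversarial relay, we obtain the region of worker loads for arbitrary clusters and profiles. We then consider privacy against colluding relays, assuming unrestricted shared randomness among the workers. For identical clusters, we find the optimal worst-case private loads in closed form for all replication numbers, including those at which privacy increases the load.
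\end{abstract}

\section{Introduction}

Gradient coding \cite{tandon} replicates datasets among workers so that a server can recover the sum of the partial gradients without waiting for every worker. Replication beyond what the stragglers require can be used to shorten the messages \cite{ye}. In the star topology, the optimal load of an arbitrary assignment is determined by one number, the replication of its least replicated dataset \cite{jahani}.

Hierarchical architectures \cite{tree,tang} relieve the server by placing relays between it and the workers. Gholami, Jahani-Nezhad, Wan, and Caire \cite{gholami} studied the loads on both hops. Suppose that every dataset lies in at least $r_1$ of the $N_1$ clusters, and at no fewer than $r_2$ workers in each cluster that stores it. Let $m_1$ and $m_2$ be these numbers minus the number of stragglers and twice the number of adversaries on the respective level. Their scheme has normalized relay load $1/m_1$ and worker load $1/(m_1m_2)$, and their converse concerns linear encoders. They also hide the gradients from each relay at no extra load when $r_1<N_1$, $m_2=1$, and no worker is adversarial. Nonlinear encoders and the remaining private cases are left open \cite[Remarks 1 and 5]{gholami}.

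The closest subsequent work is that of Zhang, Sun, Wan, and Zhang \cite{zhang}, who consider linear schemes, reliable relays, and colluding workers. Without collusion, they show that privacy is free whenever $r_1<N_1$. For $r_1=N_1$, they find the relay load and place the worker load between $1/(N_1m_2)$ and $1/((N_1-1)m_2)$.

These lower bounds on the worker load are of the cut-set type \cite{appuswamy}. They do not capture the conflict between a dataset that is spread thinly over many clusters and one that is concentrated in a few. The first favors a relay that compresses heavily, and the second a relay that forwards. Privacy creates the same conflict even when all datasets are replicated alike. In this paper, we compute the exact cost of this conflict. Our contributions are as follows.
\begin{itemize}
\item For identical clusters, any numbers of stragglers and adversaries, and any permutation-invariant family of flat profiles, we determine the optimal worst-case loads over all linear and nonlinear schemes (Theorem~\ref{thm:main}). The worker load can be smaller than $1/(m_1m_2)$ by an unbounded factor.
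\item With at most one straggling relay and no adversarial relay, we determine the region of worst-case worker loads for arbitrary clusters and profiles (Theorem~\ref{thm:het}). An example shows that this description fails for two straggling relays.
\item In both settings, if the workers share unrestricted randomness, privacy against $T$ colluding relays costs exactly as much as adding datasets stored by all workers outside $T$ clusters (Theorem~\ref{thm:red}). For identical clusters, this gives the worst-case private loads in closed form for all $r_1$, $r_2$, and $T$ (Theorem~\ref{thm:priv}).
\end{itemize}

Several of our tools are known. Polynomials that vanish where a dataset is absent come from \cite{jahani,gholami}, and arrays with one axis per node are used in regenerating codes \cite{barg}. Choosing one linear map for many subspaces is a standard step in network coding \cite{koetter}. Matching a symmetric entropy function with a superposition of MDS layers appears in \cite{yeung,farras}. We also use symmetrization over groups of variables \cite{chen} and polymatroid duality, as in secret sharing \cite{csirmaz}. The new steps are the layer analyzed in Lemma~\ref{lem:dim} and the comparison in Lemmas~\ref{lem:sep} and~\ref{lem:min}, which shows that these layers are extremal.

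\noindent{\bf Notation:} We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Vectors are compared componentwise, $\mathbf e_n$ is the $n$-th unit vector, and $\|\btau\|$ is the number of nonzero entries of $\btau$. The vector $u^{[r]}$ has its first $r$ entries equal to $u$ and the others equal to zero. Entropies are in base $q$.

\section{Problem Setting}

\subsection{Hierarchical Gradient Coding}

We use the network of \cite{gholami}. There are $N_1$ clusters, and Cluster $n$ consists of Relay $n$ and the workers $W_{(n,j)}$, $j\in[N_2^{(n)}]$. Each dataset $\mathcal D_k$, $k\in[K]$, is held by a given set of workers, which know its partial gradient $\bg_k\in\F_q^d$. Worker $W_{(n,j)}$ sends its relay a message $X_{(n,j)}$ of $C_2^{(n)}$ symbols of $\F_q$, and each relay sends $C_1$ symbols to the server. Every node may apply an arbitrary function to what it knows.

In Cluster $n$, up to $s_2^{(n)}$ workers straggle and up to $a_2^{(n)}$ send arbitrary messages. The corresponding numbers for the relays are $s_1$ and $a_1$. The server must output $\bg\defeq\sum_k\bg_k$ for all inputs and all such faults. We define
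\begin{align}
\sigma\defeq s_1+2a_1,\qquad \sigma_2^{(n)}\defeq s_2^{(n)}+2a_2^{(n)},\qquad L_n\defeq N_2^{(n)}-\sigma_2^{(n)}\ge1,
\end{align}
and the normalized loads $R_1\defeq C_1/d$ and $R_2^{(n)}\defeq C_2^{(n)}/d$. The clusters are \emph{identical} if they have the same $N_2^{(n)}$, $s_2^{(n)}$, and $a_2^{(n)}$ and use a common load $R_2$. In that case we drop the index $n$.

If $\mathcal D_k$ is held by $r_{2,n}^k$ workers of Cluster $n$, its \emph{profile} is the vector $\btau$ with entries
\begin{align}
\tau_n\defeq\big(r_{2,n}^k-\sigma_2^{(n)}\big)^+\in\{0,\dots,L_n\}.
\end{align}
Throughout, $\cP$ is a nonempty set of profiles, each with $\|\btau\|>\sigma$. A profile is \emph{flat} if its $\sigma$ largest entries are equal, and \emph{uniform} if all its nonzero entries are equal. Uniform profiles are flat, and for $\sigma\le1$ every profile is flat.

An assignment has \emph{class} $\cP$ if the profile of every dataset dominates some member of $\cP$. The \emph{complete assignment} of $\cP$ has one dataset for each $\btau\in\cP$ and each way of choosing $\tau_n+\sigma_2^{(n)}$ workers in every cluster with $\tau_n>0$. That dataset is held by the chosen workers only.

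\begin{definition}[Achievable loads]
A load tuple is achievable for $\cP$ if, for every assignment of class $\cP$, there are a length $d$ and a scheme whose normalized loads are at most those in the tuple. For identical clusters, $R_1^*$ and $R_2^*$ denote the infima of the achievable values of $R_1$ and $R_2$.
\end{definition}

All our lower bounds are proved for the complete assignment. Each theorem therefore gives both the best guarantee for a class and the exact optimum for one explicit assignment. Other assignments in the class may be cheaper. For identical clusters, the parameters $r_1,r_2$ of \cite{gholami} correspond to the set $\cP(r_1,r_2)$ of permutations of $m_2^{[r_1]}$, where $m_1=r_1-\sigma$ and $m_2=r_2-\sigma_2$ are positive.

\subsection{Privacy-Preserving Hierarchical Gradient Coding}

In the private setting, all workers may use a common random key $\mathbf Z$ of any finite size. It is independent of the gradients and unknown to the relays and the server. Decoding must succeed for every value of the key.

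\begin{definition}[Privacy]
For $T\in[N_1]$, a scheme is $T$-private if, for independent uniform gradients and every set $\mathcal T$ of $T$ clusters,
\begin{align}\label{eq:privacy}
I\big(\{X_{(n,j)}:n\in\mathcal T,\ j\in[N_2^{(n)}]\};\ \bg_1,\dots,\bg_K\big)=0.
\end{align}
The optimal loads under this constraint are denoted by $R_1^{\pi*}$ and $R_2^{\pi*}$.
\end{definition}

Condition \eqref{eq:privacy} concerns the prescribed messages. Thus correctness holds against adversarial workers, while privacy assumes that no worker discloses its data or the key to a relay.

\section{Hierarchical Gradient Coding}

We state the results in Subsection~\ref{sec:results} and illustrate them in Subsection~\ref{sec:example}. The scheme and the converse follow in Subsections~\ref{sec:scheme} and~\ref{sec:converse}.

\subsection{Main Results}\label{sec:results}

A \emph{layer} is a vector $\bt$ with $t_n\in[L_n]\cup\{\infty\}$ and at least one finite entry. In the scheme, the message of Relay $n$ in this layer is $t_n$ times as long as that of its workers, and $t_n=\infty$ means that the cluster is idle. The \emph{gain} of a profile is
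\begin{align}\label{eq:gain}
G_{\bt}(\btau)\defeq\E\Big[\Big(\sum_{n=1}^{N_1}B_n-\sigma\Big)^+\Big],\qquad B_n\sim\mathrm{Bernoulli}\big(\min\{1,\tau_n/t_n\}\big),
\end{align}
where the $B_n$ are independent. It is nondecreasing in $\btau$. We write $G_t$ for the gain in the constant layer $(t,\dots,t)$. For a uniform profile,
\begin{align}
G_t(u^{[r]})=b_r\big(\min\{1,u/t\}\big),\qquad b_r(p)\defeq\E\big[(\mathrm{Bin}(r,p)-\sigma)^+\big].
\end{align}
The derivative $b_r'(p)=r\Pr[\mathrm{Bin}(r-1,p)\ge\sigma]$ is nondecreasing, so $b_r$ is convex. Since $b_r(0)=0$, it follows that
\begin{align}\label{eq:mono}
t\,G_t(u^{[r]})\ \text{ is nonincreasing in $t$ for } t\ge u.
\end{align}

\begin{theorem}\label{thm:main}
Let the clusters be identical, and let $\cP$ be a set of flat profiles that is closed under permutations of the clusters. Put $m\defeq\min_{\btau\in\cP}\|\btau\|-\sigma$. Then $R_1^*=1/m$ and
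\begin{align}\label{eq:lp}
R_2^*=\min\bigg\{\sum_{t=1}^{L}\frac{y_t}{t}\ :\ y_t\ge0,\ \ \sum_{t=1}^{L}y_tG_t(\btau)\ge1\ \text{ for all }\btau\in\cP\bigg\}.
\end{align}
If all profiles in $\cP$ are uniform, the pair $(R_1^*,R_2^*)$ is achievable.
\end{theorem}

\begin{proof}
The lower bounds are proved in Subsection~\ref{sec:converse}. By Proposition~\ref{prop:ach} below, every rational feasible point of \eqref{eq:lp} achieves the pair $(\sum_ty_t,\sum_ty_t/t)$. The program has rational coefficients, so it has a rational optimum. The point $(1/m,0,\dots,0)$ is feasible and gives $R_1=1/m$.

Now let the profiles be uniform. Among the optimal points, choose one that minimizes $\sum_ty_t$; it can be taken rational. Suppose that this sum exceeds $1/m$, and let $t$ be the largest index with $y_t>0$. Decrease $y_t$ by $\epsilon t$ and, if $t>1$, increase $y_{t-1}$ by $\epsilon(t-1)$. The objective does not increase, and the sum drops by $\epsilon$. For $u\ge t$, the constraint of $u^{[r]}$ reads $(r-\sigma)\sum_iy_i\ge1$, which still holds for small $\epsilon$. For $u<t$, it still holds by \eqref{eq:mono}. This contradicts the choice of the point, so $\sum_ty_t\le1/m$.
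\end{proof}

\begin{theorem}\label{thm:het}
Let $\sigma\le1$, and let the clusters and $\cP$ be arbitrary. With no constraint on $R_1$, the closure of the set of achievable $(R_2^{(1)},\dots,R_2^{(N_1)})$ consists of the tuples for which there are weights $y_{\bt}\ge0$ with
\begin{align}\label{eq:region}
\sum_{\bt}\frac{y_{\bt}}{t_n}\le R_2^{(n)}\ \text{ for all }n,\qquad \sum_{\bt}y_{\bt}G_{\bt}(\btau)\ge1\ \text{ for all }\btau\in\cP.
\end{align}
\end{theorem}

\begin{proof}
For achievability, round the weights up to nearby rationals and apply Proposition~\ref{prop:ach}. The converse is in Subsection~\ref{sec:converse}.
\end{proof}

\begin{corollary}\label{cor:two}
Let the clusters be identical.
\begin{enumerate}
\item If $\cP$ consists of the permutations of $u^{[r]}$, then $R_2^*=1/((r-\sigma)u)$.
\item If $\cP$ consists of the permutations of $u^{[r]}$ and $v^{[r']}$, where $u<v$ and $r>r'$, then
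\begin{align}\label{eq:two}
R_2^*=\frac1{r'-\sigma}\bigg[\frac1v+\Big(\frac1u-\frac1v\Big)\frac{(r'-\sigma-b)^+}{r-\sigma-b}\bigg],\qquad b\defeq b_r(u/v).
\end{align}
\end{enumerate}
\end{corollary}

\begin{proof}
The gain $G_t(u^{[r]})$ equals $r-\sigma$ for $t\le u$. By \eqref{eq:mono}, $tG_t(u^{[r]})$ is therefore largest at $t=u$, which gives the first part.

For the second part, the proof of Theorem~\ref{thm:main} lets us assume $\sum_ty_t=1/(r'-\sigma)$. The constraint of $v^{[r']}$ then holds if and only if $y_t=0$ for all $t>v$. Weight at $t<u$ can be moved to $u$ at a lower cost. Weight at $u<t<v$ can be split between $u$ and $v$ so that the mean of $1/t$ is preserved, and by convexity of $b_r$ this does not reduce the gain of $u^{[r]}$. We are left with
\[
y_u+y_v=\frac1{r'-\sigma},\qquad (r-\sigma)y_u+by_v\ge1,
\]
where $b<r-\sigma$. The smallest admissible $y_u$ gives \eqref{eq:two}.
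\end{proof}

\begin{remark}
The first part, which also follows from a cut-set argument, shows that for identical clusters no nonlinear scheme improves the guarantee $1/(m_1m_2)$ of \cite{gholami} on the class $\cP(r_1,r_2)$. However, this value is not a lower bound for each individual assignment with minimum replications $r_1,r_2$. Take $u=1$, $r=\sigma+\ell$, $v=\ell$, and $r'=\sigma+1$, with $\ell\ge2$. The complete assignment has $m_1=m_2=1$, while \eqref{eq:two} is less than $2/\ell$.
\end{remark}

\subsection{Motivating Example}\label{sec:example}

Consider three clusters of two workers, with $s_1=1$ and no other faults. Eight datasets are held by one worker in each cluster, one dataset for each choice of workers. Three further datasets are held by all workers of two clusters, one for each pair of clusters. The scheme of \cite{gholami} has $R_1=R_2=1$. Either kind of dataset alone would allow $R_2=1/2$.

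Let $d=11$ and $q>11$. Each relay sends a vector of length $3$ and a $2\times2\times2$ array. The vector is the sum of two vectors, one from each of its workers. The array is assembled from two halves: $W_{(n,j)}$ sends the four cells $(i_1,i_2,i_3)$ with $i_n=j$. Hence $C_1=11$ and $C_2=3+4=7$. We require the three relay messages to add up to zero, so that any two determine the third. Such triples form a space $\mathcal Y$ of dimension $22$.

We count the dimension of the subspace of $\mathcal Y$ that the holders of one dataset can generate. A dataset in two full clusters generates dimension $3+8=11$. A dataset at one worker per cluster generates dimension $2\cdot3=6$ in the vectors. In the arrays, it controls one cell in all three clusters and three cells in exactly two, which adds $2+3=5$. The total is again $11$. Here it matters that the clusters cut the array along different axes. With a common axis, the dataset at $W_{(1,1)},W_{(2,1)},W_{(3,2)}$ would get only $4$ from the arrays.

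As shown in the next subsection, some linear map $P:\mathcal Y\to\F_q^{11}$ is invertible on all eleven subspaces. The holders of $\mathcal D_k$ generate the element of their subspace that $P$ maps to $\bg_k$. The contributions add up, and the server applies $P$ to obtain $\bg$.

The constraints of \eqref{eq:lp} are $2y_1+\frac58y_2\ge1$ and $y_1+y_2\ge1$. Adding them with weights $4/11$ and $3/11$ gives $y_1+y_2/2\ge7/11$. Thus $7/11$ is the optimal worker load of this assignment.

\subsection{The Proposed Tensor-Product Scheme}\label{sec:scheme}

The scheme needs neither identical clusters nor flat profiles.

\begin{proposition}\label{prop:ach}
For any $\sigma$, any clusters, and any $\cP$, if nonnegative rational weights $y_{\bt}$ satisfy \eqref{eq:region}, then those worker loads are achievable together with $R_1=\sum_{\bt}y_{\bt}$.
\end{proposition}

We work over an extension field $\F$ of $\F_q$ whose size exceeds $K$, $N_1$, and every $2N_2^{(n)}$. Grouping symbols into elements of $\F$ preserves sums and normalized loads, so in this subsection lengths are counted over $\F$. Fix distinct points $\gamma_1,\dots,\gamma_{N_1}$. Also fix points $\alpha_j$, $j\le\max_nN_2^{(n)}$, and $\beta_i$, $i\le\max_nL_n$, all different from one another.

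\subsubsection{Design of the Encoding Polynomials}

Fix a layer $\bt$ and call Cluster $n$ active if $t_n<\infty$. Let
\[
V\defeq\bigotimes_{n\text{ active}}\F^{t_n},\qquad D_{\bt}\defeq\dim V.
\]
An element of $V$ is an array with one axis per active cluster. Let $V_{-n}$ be the same product without the factor $n$, so that $V=\F^{t_n}\otimes V_{-n}$.

\noindent\textbf{Intra-Cluster Encoding:} An active Cluster $n$ uses a polynomial $\mathbf f_n$ of degree less than $L_n$ with coefficients in $V_{-n}$. Worker $W_{(n,j)}$ sends $\mathbf f_n(\alpha_j)$, which has $D_{\bt}/t_n$ symbols. The relay sends the array $\mathbf Y_n\in V$ whose slices along axis $n$ are $\mathbf f_n(\beta_1),\dots,\mathbf f_n(\beta_{t_n})$. In an idle cluster, the workers send nothing and $\mathbf Y_n=\mathbf 0$.

\noindent\textbf{Cluster-to-Server Encoding:} Let $\mathcal Y$ be the space of tuples $(\mathbf f_{\rm C2S}(\gamma_n))_{n\in[N_1]}$, where $\mathbf f_{\rm C2S}$ ranges over the polynomials of degree less than $N_1-\sigma$ with coefficients in $V$. Let $\mathcal X$ be the space of tuples $(\mathbf f_n)$ whose arrays $(\mathbf Y_n)$ lie in $\mathcal Y$, and let $Y:\mathcal X\to\mathcal Y$ be the resulting linear map. Finally, let $\mathcal X_k\subseteq\mathcal X$ be the subspace in which $\mathbf f_n(\alpha_j)=\mathbf 0$ whenever $W_{(n,j)}$ does not hold $\mathcal D_k$.

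\begin{lemma}\label{lem:dim}
If $\mathcal D_k$ has profile $\btau$, then $\dim Y(\mathcal X_k)=D_{\bt}\,G_{\bt}(\btau)$.
\end{lemma}

\begin{proof}
In an active Cluster $n$, consider the scalar polynomials of degree less than $L_n$ that vanish at the points of the workers not holding $\mathcal D_k$. If $\tau_n=0$, there are at least $L_n$ such points, so only the zero polynomial qualifies. Otherwise there are $L_n-\tau_n$ points. The polynomials are then the products of $\prod_j(x-\alpha_j)$, taken over these points, with an arbitrary polynomial of degree less than $\tau_n$. The fixed factor is nonzero at every $\beta_i$. In both cases, the values at $\beta_1,\dots,\beta_{t_n}$ form a subspace $U_n\subseteq\F^{t_n}$ of dimension $\min\{\tau_n,t_n\}$.

Hence $Y(\mathcal X_k)$ consists of the tuples in $\mathcal Y$ with $\mathbf Y_n\in U_n\otimes V_{-n}$ for active $n$ and $\mathbf Y_n=\mathbf 0$ for idle $n$. In each factor $\F^{t_n}$, choose a basis that begins with a basis of $U_n$, and expand $\mathbf f_{\rm C2S}$ in the product basis. For an index $\mathbf i=(i_n)$, let $w(\mathbf i)$ be the number of active $n$ with $i_n\le\tau_n$. The conditions say exactly that coordinate $\mathbf i$ of $\mathbf f_{\rm C2S}$ vanishes at the points $\gamma_n$ of the other $N_1-w(\mathbf i)$ clusters. This leaves dimension $(w(\mathbf i)-\sigma)^+$ for that coordinate. For a uniformly random $\mathbf i$, the events $i_n\le\tau_n$ are independent and have the probabilities in \eqref{eq:gain}. Summing over $\mathbf i$ proves the lemma.
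\end{proof}

\noindent\textbf{Combining the Layers:} Choose $d$ so that all $dy_{\bt}/D_{\bt}$ are integers, and run that many copies of each layer $\bt$ in parallel. From now on, $\mathcal X$, $\mathcal X_k$, $\mathcal Y$, and $Y$ denote the direct sums over all copies. Then $C_1=d\sum_{\bt}y_{\bt}$ and $C_2^{(n)}=d\sum_{\bt}y_{\bt}/t_n$.

By Lemma~\ref{lem:dim}, \eqref{eq:region}, and the monotonicity of $G_{\bt}$, each $Y(\mathcal X_k)$ contains a subspace $E_k$ of dimension $d$. We construct a common complement $Q$ of these subspaces, starting from $Q=\{\mathbf 0\}$. While $\dim Q<\dim\mathcal Y-d$, the $K$ subspaces $Q+E_k$ are proper. Since $|\F|>K$, they do not cover $\mathcal Y$, and we extend $Q$ by a vector outside all of them.

Let $P:\mathcal Y\to\F^d$ be a linear map whose kernel is the final $Q$. It is invertible on every $E_k$. Hence there are linear maps $\Lambda_k:\F^d\to\mathcal X_k$ such that $PY\Lambda_k$ is the identity.

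\subsubsection{Step-by-Step Algorithm}

The polynomials used are $\mathbf f\defeq\sum_k\Lambda_k\bg_k\in\mathcal X$.
\begin{itemize}
\item \textbf{Workers.} In every copy of every layer in which its cluster is active, $W_{(n,j)}$ sends $\mathbf f_n(\alpha_j)$. It can compute this value, because the terms of the datasets it does not hold vanish at $\alpha_j$.
\item \textbf{Relays.} These values form Reed--Solomon codewords of minimum distance $\sigma_2^{(n)}+1$. Relay $n$ corrects the erasures and errors, recovers $\mathbf f_n$, and sends $\mathbf Y_n$.
\item \textbf{Server.} The relay messages form Reed--Solomon codewords of minimum distance $\sigma+1$. The server recovers $Y\mathbf f$ and outputs $PY\mathbf f=\sum_k\bg_k$.
\end{itemize}
This proves Proposition~\ref{prop:ach}.

\subsection{Proof of the Converse}\label{sec:converse}

Assume the hypotheses of Theorem~\ref{thm:main} or~\ref{thm:het}, and fix any scheme for the complete assignment. Let the gradients be independent and uniform. We allow the workers a shared key, so that the argument also applies in Section~\ref{sec:private}. Let $\mathcal W\defeq\{(n,j):j\le L_n\}$. For $A\subseteq\mathcal W$, write $A^c=\mathcal W\setminus A$, and let $X_A$ be the prescribed messages of the workers in $A$. The \emph{count vector} of $A$ lists its number of workers in each cluster.

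\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $A$ meets at most $\sigma$ clusters, then $H(\bg|X_{A^c})=0$.
\item If the count vector of $A$ lies in $\cP$, then $H(\bg|X_{A^c})=d$.
\item For every $\btau\in\cP$, we have $(\|\btau\|-\sigma)C_1\ge d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two words that agree outside $s+2a$ positions can be made to look the same with $s$ erasures and $a$ errors each. Indeed, erase $s$ of these positions and split the rest into two halves. Corrupt the first word on one half to match the second, and the second word on the other half to match the first.

For the first part, take two realizations of the gradients and the key with the same $X_{A^c}$. In each of $N_1-\sigma$ clusters not met by $A$, the messages agree outside $\sigma_2^{(n)}$ workers. Suitable faults give these relays the same input in both realizations. The relay messages then agree outside $\sigma$ positions, so suitable faults give the server the same input. Thus both realizations have the same $\bg$.

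For the second part, add to $A$ the last $\sigma_2^{(n)}$ workers of every cluster that it meets. Some $\mathcal D_k$ is held by exactly this set. Then $X_{A^c}$ is a function of the other gradients and the key, which are jointly independent of $\bg$.

For the third part, consider the relay messages in the absence of faults. By the observation above, any $N_1-\sigma$ of them determine $\bg$. The $N_1-\|\btau\|$ messages from clusters with $\tau_n=0$ all miss one dataset, so they are jointly independent of $\bg$. Hence $\|\btau\|-\sigma$ further messages have entropy at least $d$.
\end{proof}

The third part gives $R_1^*\ge1/m$. For the worker load, put $c(A)\defeq\sum_{(n,j)\in A}C_2^{(n)}$ and define
\begin{align}
\psi(A)\defeq c(A)-H(X_A|X_{A^c}),\qquad \phi(A)\defeq c(A)-H(X_A|X_{A^c},\bg).
\end{align}
For $v=(n,j)\in A^c$, the chain rule gives
\[
\psi(A\cup\{v\})-\psi(A)=C_2^{(n)}-H(X_v|X_{A^c\setminus\{v\}}).
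\]
This increment lies in $[0,C_2^{(n)}]$ and does not increase as $A$ grows. The same holds for $\phi$. Since $H(\bg|X_{\mathcal W})=0$, we also have
\[
\phi(A)-\psi(A)=I(X_A;\bg|X_{A^c})=H(\bg|X_{A^c}).
\]

Average $\phi$ and $\psi$ over all permutations of $\mathcal W$ that preserve each cluster. For Theorem~\ref{thm:main}, average also over the permutations of the clusters. The averages depend only on the count vector, and we denote them by $\phi(\btau)$ and $\psi(\btau)$. They vanish at $\mathbf 0$ and are nondecreasing. They have \emph{diminishing returns}: the increment in any entry is nonincreasing in every entry, including that entry itself. In the case of Theorem~\ref{thm:main}, they are symmetric. By Lemma~\ref{lem:basic},
\begin{align}\label{eq:bdry}
\phi(\btau)=\psi(\btau)\ \text{ if }\|\btau\|\le\sigma,\qquad \phi(\btau)-\psi(\btau)=d\ \text{ if }\btau\in\cP.
\end{align}

We first compare $\phi$ with a sum of functions of one variable. This is the only step that uses flatness.

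\begin{lemma}\label{lem:sep}
There are nondecreasing concave functions $h_n$ on $\{0,\dots,L_n\}$, with $h_n(0)=0$ and $h_n(1)\le C_2^{(n)}$, such that
\begin{align}
\phi(\btau)&\ge\textstyle\sum_nh_n(\tau_n)\quad\text{if }\|\btau\|\le\sigma,\label{eq:low}\\
\phi(\btau)&\le\textstyle\sum_nh_n(\tau_n)\quad\text{if }\btau\in\cP.\label{eq:up}
\end{align}
In the case of Theorem~\ref{thm:main}, all $h_n$ are equal.
\end{lemma}

\begin{proof}
If $\sigma\le1$, take $h_n(u)=\phi(u\mathbf e_n)$. Then \eqref{eq:low} is an equality, and the other claims follow from the properties of $\phi$ listed above.

Let $\sigma\ge2$, so that $\phi$ is symmetric, and take $h_n(u)=h(u)\defeq\phi(u^{[\sigma]})/\sigma$. Pass from $(u-1)^{[\sigma]}$ to $u^{[\sigma]}$ by raising the entries $1,\dots,\sigma$ in this order, and let $\delta_{u,i}$ be the increase of $\phi$ at step $i$. By diminishing returns, $\delta_{u,i}$ is nonincreasing in $u$. By diminishing returns and symmetry, it is nonincreasing in $i$. Since $h(u)-h(u-1)=\frac1\sigma\sum_i\delta_{u,i}$, the function $h$ is nondecreasing and concave, and $h(1)\le C_2$.

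For both inequalities, sort $\btau$ in decreasing order. For \eqref{eq:low}, let $k_u\le\sigma$ be the number of entries that are at least $u$. Build $\btau$ from $\mathbf 0$ level by level, raising the entries $1,\dots,k_u$ from $u-1$ to $u$ at level $u$. Each step starts from a vector dominated by the one in the definition of $\delta_{u,i}$. Therefore
\[
\phi(\btau)\ge\sum_u\sum_{i\le k_u}\delta_{u,i}\ge\sum_uk_u\big(h(u)-h(u-1)\big)=\sum_nh(\tau_n).
\]

For \eqref{eq:up}, build $\btau$ one entry at a time. By flatness, the first $\sigma$ entries contribute exactly $\sigma h(\tau_1)$. When an entry $n>\sigma$ is raised from $0$ to $u=\tau_n$, the current vector dominates $u^{[i]}$ for every $0\le i<\sigma$. By diminishing returns and symmetry, the increase is at most $\phi(u^{[i+1]})-\phi(u^{[i]})$. Averaging over these $i$ bounds it by $h(u)$.
\end{proof}

Next we obtain layer weights from the $h_n$. Let $\Delta_{n,t}=h_n(t)-h_n(t-1)$ for $t\in[L_n]$, let $\Delta_{n,L_n+1}=0$, and put $y_{n,t}=t(\Delta_{n,t}-\Delta_{n,t+1})\ge0$. Summation by parts gives $h_n(u)=\sum_ty_{n,t}\min\{1,u/t\}$.

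For each $n$, place consecutive half-open intervals of lengths $y_{n,1},\dots,y_{n,L_n}$ on $[0,\infty)$, starting at $0$. Let $t_n(z)$ be the index of the interval containing $z$, or $\infty$ if there is none. For each layer $\bt$, let $y_{\bt}$ be the length of the set $\{z:\bt(z)=\bt\}$. Then
\begin{align}\label{eq:rep}
h_n(u)=\sum_{\bt}y_{\bt}\min\{1,u/t_n\}.
\end{align}
Every $t_n(z)$ is nondecreasing in $z$, so the layers of positive weight form a chain in the componentwise order. If all $h_n$ are equal, these layers are constant. With $B_n$ as in \eqref{eq:gain} for the pair $(\bt,\btau)$, define
\[
\Psi(\btau)\defeq\sum_{\bt}y_{\bt}\,\E\Big[\min\Big\{\sum_nB_n,\ \sigma\Big\}\Big].
\]
Since $\min\{x,\sigma\}=x-(x-\sigma)^+$, equation \eqref{eq:rep} gives
\begin{align}\label{eq:Psi}
\Psi(\btau)=\sum_nh_n(\tau_n)-\sum_{\bt}y_{\bt}G_{\bt}(\btau).
\end{align}

\begin{lemma}[Minimum principle]\label{lem:min}
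For every count vector $\btau$, we have $\psi(\btau)\ge\Psi(\btau)$.
\end{lemma}

\begin{proof}
If $\|\btau\|\le\sigma$, all gains are zero, and the claim follows from \eqref{eq:bdry}, \eqref{eq:low}, and \eqref{eq:Psi}. It thus suffices to show that $\psi-\Psi$ attains its minimum at such a vector. Take a minimizer $\btau$ with the fewest nonzero entries, and suppose that $\|\btau\|>\sigma$.

For each $n$ with $\tau_n>0$, let $\mathcal S_n$ be the set of layers of positive weight with $t_n\le\tau_n$. These sets are initial segments of a chain, so they are nested. Fix $n$ for which $\mathcal S_n$ is smallest. Replace the $n$-th entry of $\btau$ by a variable $x$, where $0\le x\le\min\{\tau_n+1,L_n\}$, and consider the term of $\Psi$ that belongs to a layer $\bt$ of positive weight.
\begin{itemize}
\item If $\bt\in\mathcal S_n$, then $t_i\le\tau_i$ for every $i$ with $\tau_i>0$. At least $\sigma$ indices $i\ne n$ thus have $B_i=1$ surely, and the term does not depend on $x$.
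\item If $\bt\notin\mathcal S_n$, then $t_n\ge\tau_n+1$. Hence $\Pr[B_n=1]=x/t_n$ on the whole range, and the term is affine in $x$. If $\tau_n=L_n$, then $t_n=\infty$ and the term is constant.
\end{itemize}
If $\tau_n=L_n$, it follows that $\psi-\Psi$ is nondecreasing in $x$. If $\tau_n<L_n$, then $\psi-\Psi$ is concave on $\{0,\dots,\tau_n+1\}$ and is minimized at the interior point $\tau_n$, so it is constant there. In both cases, $x=0$ gives a minimizer with fewer nonzero entries, which is a contradiction.
\end{proof}

For $\btau\in\cP$, we combine \eqref{eq:bdry}, \eqref{eq:up}, Lemma~\ref{lem:min}, and \eqref{eq:Psi} to obtain
\[
d=\phi(\btau)-\psi(\btau)\le\sum_nh_n(\tau_n)-\Psi(\btau)=\sum_{\bt}y_{\bt}G_{\bt}(\btau).
\]
Moreover, $\sum_{\bt}y_{\bt}/t_n=h_n(1)\le C_2^{(n)}$ by \eqref{eq:rep}. The weights $y_{\bt}/d$ therefore satisfy \eqref{eq:region}. In the case of Theorem~\ref{thm:main}, they are supported on constant layers and form a feasible point of \eqref{eq:lp} of value at most $R_2$. This completes both converses. \hfill$\square$

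\begin{remark}\label{rem:counter}
Theorem~\ref{thm:het} does not extend to $\sigma=2$. Take five clusters with $2,2,1,1,1$ workers, $s_1=2$, no other faults, odd $q$, and $\cP=\{(1,1,1,1,0),(2,2,0,0,1)\}$. Let $\mathbf x_1,\mathbf x_2,\mathbf u_1,\mathbf u_2,\mathbf v_1,\mathbf v_2,\mathbf w$ be a basis of $\F_q^7$. Give $\mathbf u_j$ to $W_{(1,j)}$, $\mathbf v_j$ to $W_{(2,j)}$, and $\mathbf w$ to $W_{(3,1)}$. The last two workers get
\begin{align*}
W_{(4,1)}&:\ \mathbf u_1-\mathbf u_2,\ \ \mathbf v_1+\mathbf v_2,\ \ \mathbf x_1+\mathbf u_1+\mathbf v_1,\ \ \mathbf x_2+\mathbf u_1+\mathbf w,\\
W_{(5,1)}&:\ \mathbf x_1+\mathbf u_1+\mathbf v_1,\ \ \mathbf x_2+\mathbf u_2+\mathbf v_2.
\end{align*}
Identify $\F_q^2$ with the span of $\mathbf x_1,\mathbf x_2$. Direct elimination shows that this plane lies in the span of the vectors of the holders of any dataset, and that it meets the span of any two clusters only in $\mathbf 0$. Expand each $\bg_k$ in the vectors of its holders. Each worker sends the total coefficient of each of its vectors, and the relays forward these. The server knows $\bg$ modulo the span of two clusters, and so it knows $\bg$. The worker loads are $(\frac12,\frac12,\frac12,2,1)$.

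These loads violate \eqref{eq:region}. The second profile needs total weight at least $1$ on layers with $t_1,t_2<\infty$. The first two loads force this weight to be exactly $1$, with $t_1=t_2=2$, and force $t_1=t_2=\infty$ in all other layers of positive weight. For the first profile, $(\sum_nB_n-2)^+\le B_1B_2+B_3$. Its total gain is thus at most $\frac14+\frac12<1$.
\end{remark}

\section{Privacy-Preserving Hierarchical Gradient Coding}\label{sec:private}

We now add the constraint \eqref{eq:privacy}. The results are followed by an example, the scheme, and the proof of privacy.

\subsection{Main Results}

Let $\cP_T$ be obtained from $\cP$ by adding, for each set $\mathcal T$ of $T$ clusters, the profile with $\tau_n=0$ for $n\in\mathcal T$ and $\tau_n=L_n$ otherwise.

\begin{theorem}\label{thm:red}
If $N_1-T\le\sigma$, no $T$-private scheme exists. Otherwise, under the hypotheses of Theorem~\ref{thm:main} or Theorem~\ref{thm:het}, the conclusions of that theorem hold for $T$-private schemes for the class $\cP$, with $\cP$ replaced by $\cP_T$ in the formulas.
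\end{theorem}

\begin{proof}
The messages of any $N_1-\sigma$ clusters determine $\bg$ by Lemma~\ref{lem:basic}, which gives the first claim. For identical clusters, the added profiles are uniform and closed under permutations, so $\cP_T$ inherits the hypotheses on $\cP$.

The converse in Subsection~\ref{sec:converse} uses the datasets only for the two independence statements in the proof of Lemma~\ref{lem:basic}. For an added profile, both statements concern functions of the worker messages in $\mathcal T$, so they follow from \eqref{eq:privacy}. Hence the converse holds with $\cP_T$. Subsections~\ref{sec:pscheme} and~\ref{sec:pproof} show that the loads of Proposition~\ref{prop:ach} for $\cP_T$ are achieved privately.
\end{proof}

\begin{theorem}\label{thm:priv}
Consider identical clusters and the class $\cP(r_1,r_2)$, and let $m^\pi\defeq N_1-T-\sigma\ge1$. If $r_1\le N_1-T$, then $R_1^{\pi*}=1/m_1$ and $R_2^{\pi*}=1/(m_1m_2)$. If $r_1>N_1-T$, then
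\begin{align}\label{eq:price}
R_1^{\pi*}=\frac1{m^\pi},\qquad R_2^{\pi*}=\frac1{m^\pi}\bigg[\frac1L+\Big(\frac1{m_2}-\frac1L\Big)\frac{(m^\pi-b)^+}{m_1-b}\bigg],
\end{align}
where $b=\E[(\mathrm{Bin}(r_1,m_2/L)-\sigma)^+]$, and the second term in the brackets is read as zero if $m_2=L$. In each case, one scheme achieves both loads.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:red}. The set $\cP_T$ consists of the permutations of the uniform profiles $m_2^{[r_1]}$ and $L^{[N_1-T]}$. If $r_1\le N_1-T$, the second profile dominates the first, and its constraint is redundant. If $r_1>N_1-T$ and $m_2=L$, the constraint of the first is redundant. In these cases, the first part of Corollary~\ref{cor:two} applies. Otherwise its second part applies with $u=m_2$, $r=r_1$, $v=L$, and $r'=N_1-T$.
\end{proof}

\begin{remark}
For $T=1$, Theorem~\ref{thm:priv} settles the ranges left open in \cite[Remark 5]{gholami}, for identical clusters and in the worst case over assignments. For $\sigma=0$, $T=1$, and $r_1=N_1$, formula \eqref{eq:price} becomes
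\[
R_2^{\pi*}=\max\Big\{\frac1{N_1m_2},\ \frac1{(N_1-1)L}\Big\}.
\]
In the same sense, this closes the gap in \cite{zhang} when no workers collude. The worker load $1/((N_1-1)m_2)$ achieved there is optimal only if $m_2=L$.
\end{remark}

\subsection{Motivating Example}

Take the network of Subsection~\ref{sec:example} with only the eight datasets held by one worker per cluster. Then $r_1=N_1=3$ and $r_2=1$, and the optimal loads without privacy are $(1/2,1/2)$. For $T=1$, the added profiles are exactly those of the three datasets that were removed. The optimal private loads are therefore $(1,7/11)$. They are achieved by the earlier code, with the workers' messages masked by a uniformly random element of $\mathcal X$ that the server decodes to zero.

With $N_1=r_1=N\ge3$ clusters and the other parameters unchanged, we have $b=N/2-1+2^{-N}$, and \eqref{eq:price} gives
\[
R_2^{\pi*}=\frac1{N-2}\Big(1-\frac{2^{N-1}}{N2^{N-1}-1}\Big).
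\]
Since $C_2$ is an integer, any scheme that attains this value on the complete assignment must have $d$ divisible by $N2^{N-1}-1$. Thus exact optimality can require a gradient length exponential in the number of clusters, as in our construction.

\subsection{The Proposed Privacy-Preserving Scheme}\label{sec:pscheme}

For each set $\mathcal T$ of $T$ clusters, introduce a virtual dataset held by all workers outside $\mathcal T$. The enlarged assignment has class $\cP_T$, and we apply the construction of Subsection~\ref{sec:scheme} to it. Besides the maps $\Lambda_k$, this yields linear maps $\Lambda_{\mathcal T}:\F^d\to\mathcal X$. The map $PY\Lambda_{\mathcal T}$ is the identity, and every element in the image of $\Lambda_{\mathcal T}$ gives zero messages to all workers in $\mathcal T$.

The key $\mathbf Z$ is uniform on the kernel of $PY:\mathcal X\to\F^d$. The workers use the polynomials
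\begin{align}
\mathbf f^\pi\defeq\sum_{k=1}^K\Lambda_k\bg_k+\mathbf Z,
\end{align}
and all nodes proceed as before. Since $\mathbf f^\pi\in\mathcal X$, both decoding steps succeed, and the server obtains $PY\mathbf f^\pi=\bg$. The loads are those of Proposition~\ref{prop:ach} for $\cP_T$.

\subsection{Proof of Privacy}\label{sec:pproof}

Fix the gradients and a set $\mathcal T$. The difference $\sum_k\Lambda_k\bg_k-\Lambda_{\mathcal T}\bg$ lies in the kernel of $PY$, on which $\mathbf Z$ is uniform. Hence $\mathbf f^\pi$ has the same distribution as $\Lambda_{\mathcal T}\bg+\mathbf Z$. The first term contributes nothing to the messages in $\mathcal T$. These messages are therefore distributed as those generated by $\mathbf Z$ alone, whatever the gradients are. This proves \eqref{eq:privacy}.

The distribution of $\mathbf f^\pi$ depends on the gradients only through $\bg$. As in \cite{zhang}, the server therefore learns nothing beyond the sum.

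\section{Conclusion}

We determined the optimal worst-case loads of hierarchical gradient coding for identical clusters with permutation-invariant families of flat profiles. For $s_1+2a_1\le1$, we determined the region of worker loads for arbitrary clusters and profiles. In both settings, the entropies of any scheme, linear or not, yield weights for a tensor-product scheme whose worker loads are no larger. With unrestricted shared randomness, privacy against relays acts as one more family of profiles, which gives its price in closed form for identical clusters. For $s_1+2a_1\ge2$, non-flat profiles and non-identical clusters remain open, and Remark~\ref{rem:counter} shows that the latter need other codes. We have not minimized the key size or considered workers that collude with relays.

\end{document}
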